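# A SHORT PROOF OF THE ZUO–CUI–HE LIMIT THEOREM FOR DEPTH-WEIGHTED MEANS

Claude

*Autonomous unpublished manuscript*

Zuo, Cui and He (2004) proved asymptotic normality for means weighted by projection depth, a class that contains the Stahel–Donoho estimator. They assume a smooth weight vanishing at zero, an essentially unique most outlying direction, and projected locations and positive scales that are continuous and admit regular uniform linear expansions. We give a short proof of their theorem with no added assumption. The existing proof linearizes the sample depth uniformly over a growing sequence of sets. We show that, given a uniform $\sqrt n$-bound, it suffices to linearize it at the first observation. The same argument yields their asymptotic representation for general depth functions, under their conditions.

**1. Introduction.** Averaging observations with weights that depend on their depth is a standard way to estimate multivariate location robustly; see Liu (1990) and Liu, Parelius and Singh (1999). The best-known example is the estimator of Stahel (1981) and Donoho (1982), whose $\sqrt n$-consistency is due to Maronna and Yohai (1995). Limiting distributions were found by Dümbgen (1992) for simplicial depth, by Massé (2004) for half-space depth, and by Zuo, Cui and He (2004), hereafter ZCH, for projection depth. Zuo and Cui (2005) extended the last result to scatter matrices, reusing its key lemma. Hard trimming leads to different estimators, studied by Zuo (2006) and, in a smoothed version with a Hadamard differentiable depth, by Cholaquidis, Fraiman, Moreno and Perera (2025).

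This paper gives a simpler proof of the main result of ZCH, their Theorem 3.1 on projection depth. Most of the original proof is spent on a linear expansion of the sample depth at $x$ that is uniform in $x$. The most outlying direction can degenerate, so the expansion is established on slowly growing annuli. Their radii are tuned against a uniform separation bound and four moduli of continuity. An integral with a sample-dependent integrand must then be transferred from the empirical to the true distribution.

Neither step is necessary. The estimator uses the depth only at the observations, and the linearization errors at the $n$ observations all have the same distribution. If one of them tends to zero in probability and their mean square stays bounded in probability, their average tends to zero. Hence we need an expansion at the single point $X_1$, and this follows from a two-sided bound on a supremum.

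The other ingredients are familiar. The two-sided bound is the argument of Danskin (1966), used in statistics by Shapiro (1991) and Cárcamo, Cuevas and Rodríguez (2020), among others. Reducing a plug-in average to a $U$-statistic and projecting it as in Hoeffding (1948) is routine in semiparametrics [Newey and McFadden (1994)]. The difference between pointwise and uniform limits of a depth process was brought out by Massé (2004). Chen, Syrgkanis and Austern (2022) avoid uniformity in other plug-in problems by a related device, leave-one-out stability.

Section 2 states a representation theorem for a general depth, with a one-point expansion as its hypothesis. Section 3 applies it to projection depth, and Section 4 compares the proof with the original. Complete proofs are in the Appendix. They use no result from the literature on depth.

**2. Means weighted by a general depth.** Let $X,X_1,X_2,\dots$ be independent with distribution $F$ on $\mathbb R^d$, and let $F_n$ be the empirical distribution of $X_1,\dots,X_n$. For a depth function with values in $[0,1]$, write
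$$D(x)=D(x,F),\qquad D_n(x)=D(x,F_n),\qquad H_n=\sqrt n\,(D_n-D).$$
Given a weight function $W$, the parameter and its estimator are
$$\theta=L(F)=\frac{E[XW(D(X))]}{EW(D(X))},\qquad L(F_n)=\frac{\sum_iX_iW(D_n(X_i))}{\sum_iW(D_n(X_i))}.\tag{2.1}$$
As in ZCH, we assume throughout that
$$w:=EW(D(X))>0,\qquad E\|XW(D(X))\|<\infty.\tag{2.2}$$
Functions named in the hypotheses are jointly measurable in their arguments, including the sample. Statements about suprema and selected points are read in outer probability where necessary.

2.1. *A one-point criterion.* Fix $r_0\ge0$ and put $A=\{x:D(x)\ge r_0\}$. Of the following conditions, the first three are those of ZCH.

- (A1) $W$ is continuously differentiable on $[0,1]$ and vanishes on $[0,\alpha r_0]$ for some $\alpha>1$.
- (A2) $\sup_x|H_n(x)|=O_p(1)$ and $\sup_{x\in A}\|x\|\,|H_n(x)|=O_p(1)$.
- (A3) $E\|XW(D(X))\|^2<\infty$.
- (A4′) There is a function $h$ with $Eh(y,X)=0$ for all $y$ and $E[(1+\|X_1\|)^2h(X_1,X_2)^2]<\infty$, such that
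$$I\{X_1\in A\}\Big[H_n(X_1)-n^{-1/2}\sum_{j=2}^nh(X_1,X_j)\Big]=o_p(1).\tag{2.3}$$

THEOREM 2.1. *Under* (A1)–(A3), $L(F_n)-\theta=O_p(n^{-1/2})$. *If* (A4′) *also holds, then*
$$\sqrt n\,(L(F_n)-\theta)=n^{-1/2}\sum_{i=1}^nK_\theta(X_i)+o_p(1)\ \xrightarrow{d}\ N\big(0,\operatorname{Cov}K_\theta(X)\big),\tag{2.4}$$
*where $K_\theta$ is the centered, square integrable function*
$$K_\theta(x)=\frac1w\Big[(x-\theta)W(D(x))+\int(y-\theta)W'(D(y))h(y,x)\,F(dy)\Big].\tag{2.5}$$

2.2. *Relation to the uniform condition.* This subsection is not needed for projection depth. In place of (A4′), ZCH assume an integrability condition on $h$ together with the following.

- (A4) There are nonrandom sets $S_n\subset A$ with $F(A\setminus S_n)\to0$ such that
$$\sup_{y\in S_n}\Big|H_n(y)-n^{-1/2}\sum_{j=1}^n\big[h(y,X_j)-Eh(y,X)\big]\Big|=o_p(1).$$

PROPOSITION 2.1. *Conditions* (A2) *and* (A4) *imply* (A4′), *once $h(y,\cdot)$ is centered for $y\in\bigcup_nS_n$ and set to zero for other $y$.*

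Thus Theorem 2.1 contains the representation in Theorem 2.1 of ZCH. The Donsker hypothesis that Zuo and Cui (2005) include in their version of (A4) is not needed for it.

REMARK 2.1. ZCH state the $\sqrt n$-consistency part without (A3), but in this generality (A3) cannot be omitted. With $D(\cdot,\cdot)\equiv1$, $W(r)=r$ and $r_0=0$, the estimator is the sample mean, which is not $\sqrt n$-consistent when the variance is infinite. For projection depth, (A3) will be automatic.

**3. Projection depth and estimators of Stahel–Donoho type.** Let $\mu$ and $\sigma$ be univariate location and scale functionals, so that $\mu(F_{sY+c})=s\mu(F_Y)+c$ and $\sigma(F_{sY+c})=|s|\sigma(F_Y)$ for all real $s,c$. The letters $u,v$ denote unit vectors. Let $F_u$ be the distribution of $u'X$ and $F_{nu}$ its empirical version. Define
$$g(x,u)=\frac{u'x-\mu(F_u)}{\sigma(F_u)},\qquad O(x)=\sup_u|g(x,u)|,\qquad D(x)=\frac1{1+O(x)},\tag{3.1}$$
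and define $g_n,O_n,D_n$ in the same way from $F_n$. Then $O$ is the outlyingness and $D$ is the projection depth. Both $g$ and $g_n$ are odd in $u$, so the absolute value in (3.1) may be dropped. Let $u(x)$ be the set of maximizers of $g(x,\cdot)$, or the maximizer itself when there is only one.

We use the following conditions.

- (C1) $\mu(F_u)$ and $\sigma(F_u)$ are continuous in $u$, and $\sigma(F_u)>0$.
- (C2) $u(x)$ is a singleton for $F$-almost every $x$.
- (C3) Uniformly in $u$,
$$\sqrt n\,[\mu(F_{nu})-\mu(F_u)]=Z_{1n}(u)+o_p(1),\qquad \sqrt n\,[\sigma(F_{nu})-\sigma(F_u)]=Z_{2n}(u)+o_p(1),$$
where $Z_{jn}(u)=n^{-1/2}\sum_{i=1}^nf_j(X_i,u)$. For $j=1,2$, the graphs of the functions $f_j(\cdot,u)$ form a polynomial (Vapnik–Červonenkis) class, and
$$Ef_j(X,u)=0,\qquad E\sup_uf_j(X,u)^2<\infty,\qquad \lim_{\delta\to0}\sup_{\|u-v\|\le\delta}E[f_j(X,u)-f_j(X,v)]^2=0.$$

THEOREM 3.1. *Let $D$ be the projection depth. Assume* (2.2) *and* (C1)–(C3), *and let $W$ be continuously differentiable on $[0,1]$ with $W(0)=0$. Then $L(F_n)$ is consistent for $\theta$ and* (2.4) *holds, with $K_\theta$ given by* (2.5) *and*
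$$h(y,x)=\frac{f_1(x,u(y))+O(y)f_2(x,u(y))}{\sigma(F_{u(y)})\,(1+O(y))^2}.\tag{3.2}$$
*On the null set excluded in* (C2), *we put $h(y,\cdot)=0$.*

This is the conclusion of Theorem 3.1 of ZCH, and their hypotheses imply ours. They allow only finitely many exceptional points in (C2), and they put the last supremum in (C3) inside the expectation. The present form of (C2) appears in Zuo and Cui (2005). No moment of $X$ is assumed.

REMARK 3.1. Under (C1), condition (C2) holds whenever $F$ has a density. Indeed, $O$ is a finite convex function, so it is differentiable at Lebesgue-almost every $x$ [Rockafellar (1970), Theorem 25.5]. At such a point, let $u\in u(x)$. The nonnegative function $O-g(\cdot,u)$ vanishes at $x$, so $\nabla O(x)=u/\sigma(F_u)$. This determines the unit vector $u$.

REMARK 3.2. The Stahel–Donoho estimator takes $\mu$ to be the median and $\sigma$ the median absolute deviation. For this choice, Cui and Tian (1994) and ZCH check (C3) at elliptical distributions, under continuity and positivity conditions on the marginal density. Here, as in their theorem, (C3) is a hypothesis, and we do not repeat that check.

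**4. Concluding remarks.** Working at one observation removes the main technical parts of the original argument. The uniform separation lemma (Lemma A.1 of ZCH) reduces to the fact that a unique maximum of a continuous function on a sphere is well separated. The uniform expansion (their Lemma A.2), with its annuli, tuning sequences and remainder decomposition, is replaced by inequality (7) below. The transfer from $F_n$ to $F$ becomes a variance calculation for a fixed kernel. The uniform bounds that ZCH take from Zuo (2003) are derived here in a few lines from identity (5).

Empirical process theory enters once, through the textbook central limit theorem for the two classes named in (C3). It takes the place of the maximal inequality in the original proof. No class of functions involving the depth or the weights has to be studied.

## APPENDIX

LEMMA A.1. *For each $n$, let $R_{n1},\dots,R_{nn}$ be identically distributed, possibly dependent, random vectors. If $R_{n1}=o_p(1)$ and $n^{-1}\sum_i\|R_{ni}\|^2=O_p(1)$, then $n^{-1}\sum_i\|R_{ni}\|=o_p(1)$.*

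PROOF. For every $\varepsilon>0$, the Cauchy–Schwarz inequality gives
$$\frac1n\sum_i\|R_{ni}\|\le\varepsilon+\Big(\frac1n\sum_i\|R_{ni}\|^2\Big)^{1/2}\Big(\frac1n\sum_iI\{\|R_{ni}\|>\varepsilon\}\Big)^{1/2}.$$
The last average has expectation $P(\|R_{n1}\|>\varepsilon)\to0$. □

PROOF OF THEOREM 2.1. By the mean value theorem and (A2),
$$G_n(x):=\sqrt n\,[W(D_n(x))-W(D(x))]=W'(\xi_n(x))H_n(x),\qquad \sup_x|\xi_n(x)-D(x)|=o_p(1).$$
By (A1), $W'(D)$ vanishes outside $A$, and with probability tending to one so does $W'(\xi_n)$. (If $r_0=0$, then $A=\mathbb R^d$.) Hence (A2) gives
$$\sup_x(1+\|x\|)|G_n(x)|=O_p(1).\tag{1}$$
In particular, $n^{-1}\sum_iW(D_n(X_i))=w+o_p(1)$ by the law of large numbers, and so
$$\sqrt n\,(L(F_n)-\theta)=\frac{n^{-1/2}\sum_i(X_i-\theta)W(D(X_i))+n^{-1}\sum_i(X_i-\theta)G_n(X_i)}{w+o_p(1)}.\tag{2}$$
The summands of the first sum are centered by (2.1) and square integrable by (A3). The second term of the numerator is $O_p(1)$ by (1). This proves the first assertion.

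Now assume (A4′), and put
$$k(y,x)=(y-\theta)W'(D(y))h(y,x),\qquad R_{ni}=(X_i-\theta)G_n(X_i)-n^{-1/2}\sum_{j:\,j\ne i}k(X_i,X_j).$$
We check the three hypotheses of Lemma A.1.

- The $R_{ni}$ are identically distributed, because $F_n$ is unchanged when the sample is permuted.
- Continuity of $W'$ and (A2) give $G_n(X_1)=W'(D(X_1))H_n(X_1)+o_p(1)$. Since $W'(D)$ vanishes outside $A$, (2.3) yields $R_{n1}=o_p(1)$.
- The first term of $R_{ni}$ is $O_p(1)$ uniformly in $i$, by (1). Given $X_i$, the second term has independent centered summands, so its second moment is at most $E\|k(X_1,X_2)\|^2<\infty$. Thus $n^{-1}\sum_i\|R_{ni}\|^2=O_p(1)$.

The lemma gives
$$n^{-1}\sum_i(X_i-\theta)G_n(X_i)=n^{-3/2}\sum_{i\ne j}k(X_i,X_j)+o_p(1).\tag{3}$$

Let $\bar k(x)=\int k(y,x)F(dy)$, which is centered and square integrable, and let $e_{ij}=k(X_i,X_j)-\bar k(X_j)$. Integrating $e_{ij}$ over either $X_i$ or $X_j$ gives zero. Therefore $Ee_{ij}'e_{lm}=0$ unless $\{i,j\}=\{l,m\}$, and
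$$E\Big\|n^{-3/2}\sum_{i\ne j}e_{ij}\Big\|^2\le\frac2n\,E\|e_{12}\|^2\to0.$$
So (3) equals $n^{-1/2}\sum_j\bar k(X_j)+o_p(1)$. Substituting this in (2) and applying the central limit theorem gives (2.4). □

PROOF OF THEOREM 3.1. We apply Theorem 2.1 with $r_0=0$. Condition (A1) holds by assumption.

We use the central limit theorem for polynomial classes in the following form [Pollard (1984), Chapters II and VII; van der Vaart and Wellner (1996), Theorems 2.5.2 and 2.6.7]. *Let $f(x,u)$ be jointly measurable, with $Ef(X,u)=0$ and $E\sup_uf(X,u)^2<\infty$, and let the graphs of the $f(\cdot,u)$ form a polynomial class. Then the process $u\mapsto n^{-1/2}\sum_if(X_i,u)$ is uniformly $O_p(1)$, and it is asymptotically uniformly equicontinuous in probability for the semimetric $\|f(\cdot,u)-f(\cdot,v)\|_{L^2(F)}$.*

By (C3), each $Z_{jn}$ is therefore uniformly $O_p(1)$. Moreover, $Z_{jn}(v_n)=Z_{jn}(v)+o_p(1)$ for any random unit vectors with $v_n-v=o_p(1)$, however they depend on the sample. By (C1), $\sigma_0=\min_u\sigma(F_u)$ is positive. We may thus work on the event $\inf_u\sigma(F_{nu})\ge\sigma_0/2$, whose probability tends to one. Put
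$$a_n(u)=\sqrt n\,\frac{\mu(F_{nu})-\mu(F_u)}{\sigma(F_{nu})},\qquad b_n(u)=\sqrt n\,\frac{\sigma(F_{nu})-\sigma(F_u)}{\sigma(F_{nu})}.$$
Then $M_n=\sup_u(|a_n(u)|+|b_n(u)|)=O_p(1)$. Whenever $v_n-v=o_p(1)$, we also have
$$a_n(v_n)=\frac{Z_{1n}(v)}{\sigma(F_v)}+o_p(1),\qquad b_n(v_n)=\frac{Z_{2n}(v)}{\sigma(F_v)}+o_p(1).\tag{4}$$
Substituting $u'x=\mu(F_u)+g(x,u)\sigma(F_u)$ in the definition of $g_n$ gives the identity
$$\sqrt n\,[g(x,u)-g_n(x,u)]=a_n(u)+g(x,u)b_n(u).\tag{5}$$

*Conditions* (A2) *and* (A3). For $x\ne0$, taking $u=x/\|x\|$ shows that $\|x\|\le\max_u|\mu(F_u)|+O(x)\max_u\sigma(F_u)$. Hence $(1+\|x\|)D(x)$ is bounded. Since $|W(r)|\le r\max|W'|$, this proves (A3).

By (5), $\sqrt n\,|O-O_n|\le M_n(1+O)=M_n/D$. Also,
$$H_n=\sqrt n\,(O-O_n)\,D\,D_n.\tag{6}$$
Therefore $|H_n|\le M_nD_n\le M_n(D+|H_n|/\sqrt n)$. On the event $M_n\le\sqrt n/2$, whose probability tends to one, it follows that $|H_n|\le2M_nD$ everywhere. This proves (A2).

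*Condition* (A4′). The map $u(\cdot)$ has a closed graph and values in a compact set, so it is continuous where it is single-valued. Thus (3.2) is measurable. It is centered in $x$ and satisfies
$$|h(y,x)|\le\sigma_0^{-1}D(y)\sup_u\big(|f_1(x,u)|+|f_2(x,u)|\big).$$
As $(1+\|y\|)D(y)$ is bounded, the moment condition in (A4′) holds.

It remains to prove (2.3). Let $v=u(X_1)$, and choose $v_n$ with $g_n(X_1,v_n)\ge O_n(X_1)-1/n$. We have $O(X_1)\ge g(X_1,v_n)$ and $O_n(X_1)\ge g_n(X_1,v)$, so (5) gives
$$a_n(v_n)+g(X_1,v_n)b_n(v_n)-n^{-1/2}\ \le\ \sqrt n\,[O(X_1)-O_n(X_1)]\ \le\ a_n(v)+O(X_1)b_n(v).\tag{7}$$
Again by (5), $\sup_u|g_n(X_1,u)-g(X_1,u)|=o_p(1)$, and hence $g(X_1,v_n)=O(X_1)+o_p(1)$. For $0<\delta<1$, the gap
$$\gamma=O(X_1)-\max_{u:\,\|u-v\|\ge\delta}g(X_1,u)$$
does not depend on $n$. It is almost surely positive by (C1), (C2) and compactness. Consequently,
$$P(\|v_n-v\|\ge\delta)\le P\big(O(X_1)-g(X_1,v_n)\ge\gamma\big)\to0.$$
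So (4) applies to $v_n$, as well as to the constant sequence $v$, and both ends of (7) equal
$$\frac{Z_{1n}(v)+O(X_1)Z_{2n}(v)}{\sigma(F_v)}+o_p(1).$$
Insert this in (6) and use $D_n(X_1)=D(X_1)+o_p(1)$ to obtain
$$H_n(X_1)=n^{-1/2}\sum_{j=1}^nh(X_1,X_j)+o_p(1).$$
The term $n^{-1/2}h(X_1,X_1)$ tends to zero, which gives (2.3). □

PROOF OF PROPOSITION 2.1. Modify $h$ as stated. Since $P(X_1\in A\setminus S_n)\to0$ and $n^{-1/2}h(X_1,X_1)\to0$, (A4) implies (2.3). For the moment condition we use the classical argument for the converse of the central limit theorem. By (A2), there is $t>0$ such that
$$E\cos\big(t(1+\|y\|)H_n(y)\big)\ge2/3\qquad\text{for all }y\in A\text{ and all large }n.$$
Since $F(A\setminus S_n)\to0$, $F$-almost every $y\in A$ lies in $S_n$ for infinitely many $n$. Fix such a $y$ and restrict $n$ to those values. Let $Y_j=(1+\|y\|)h(y,X_j)$, with characteristic function $\varphi$. By (A4),
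$$n^{-1/2}\sum_jY_j=(1+\|y\|)H_n(y)+o_p(1),$$
so $|\varphi(t/\sqrt n)|^n\ge1/2$ eventually. From $1-z\le-\log z$ we get
$$nE\big[1-\cos\big(t(Y_1-Y_2)/\sqrt n\big)\big]=n\big(1-|\varphi(t/\sqrt n)|^2\big)\le\log4.$$
Fatou's lemma yields $t^2EY_1^2\le\log4$. This bound does not depend on $y$, and $h(y,\cdot)=0$ outside $A$. Integrating over $y$ completes the proof. □
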